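# A primal proof that the value function of nondegenerate constrained linear-quadratic control is $C^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baotić, Borrelli, Bemporad, and Morari proved that the value function of a strictly convex constrained linear-quadratic control problem is continuously differentiable if the active constraints are linearly independent at every state. We prove this theorem from one linear system and the convexity of the value function, without multipliers, duality, or critical regions. We also give short proofs for their point location method on a convex polyhedral domain, with boundary points treated exactly and without the facet-to-facet assumption. Their further claim that the gradient of the value function always distinguishes neighboring regions in the nondegenerate case fails in a one-state example. We prove it when neighboring active sets are nested.

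**Key words.** constrained finite-time optimal control, multiparametric quadratic programming, value function, point location

**AMS subject classifications.** 49N10, 90C20, 90C31

## 1. Introduction.

The solution of a constrained finite-time optimal control (CFTOC) problem with linear dynamics, linear constraints, and quadratic cost is a piecewise affine (PWA) function of the initial state [4]. To apply it, a controller must find the polyhedral region that contains the measured state. Baotić, Borrelli, Bemporad, and Morari [3] showed that the regions need not be stored: it suffices to compare the affine pieces of a scalar *descriptor function*. They construct descriptors from the optimizer and from the gradient of the value function.

The most demanding theorem in that work is [3, Theorem 7]: if the underlying quadratic program (QP) is nondegenerate, then its value function is $C^1$. The proof solves the Karush–Kuhn–Tucker conditions on each region, compares Hessians using a nesting property of active sets attributed to [12], and applies a structure theorem of Sun [11]. Our main purpose is to replace this argument by a direct one (Theorem 3). When the state is perturbed, the optimal input can be corrected linearly so that the active constraints stay active. The corrected cost touches the value function from above, and convexity supplies the matching lower bound.

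Other proofs are known. Mayne, Raković, Vinter, and Kerrigan [8, Appendix B] also compare regions with nested active sets. The closest work is that of Baotić [2], who gives two shorter proofs. Both express the gradient on each region through the Lagrange multipliers and then invoke the continuity of the multipliers. Alternatively, one can identify the subgradients with images of multipliers, observe that the multiplier is unique, and apply the differentiability theorems for convex functions [9, sections 25, 28, 29]. The proof below needs none of these results, and it does not use the piecewise structure of the solution.

Its ingredients are classical. Deducing differentiability from convexity and a smooth touching function is the idea of Benveniste and Scheinkman [5]. The estimates that implement it are familiar from the theory of semiconcave functions [7], and solving the active constraints for a correction is a standard device of sensitivity analysis. Our contribution is to combine them into a complete short proof for this problem.

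We also prove the other results on which the method of [3] depends in the quadratic cost case. Two of them need amendment. The sign test [3, Theorem 3] is not correct as printed on the boundaries of the regions, and Theorem 1 gives its exact form on a convex feasible set. The claim that nondegeneracy makes the gradient a descriptor [3, Theorem 8] is false. Theorem 4 proves it under the nesting property that its original proof uses.

Section 2 states the problem. Section 3 contains the sign test, the differentiability theorem, and the two constructions of descriptors. The counterexample is in section 4.

## 2. The CFTOC problem and its PWA solution.

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $M_{(\mathcal A)}$ consists of the rows of $M$ indexed by $\mathcal A$.

### 2.1. Problem formulation.

Given $x_0=x\in\mathbb R^n$, the CFTOC problem is to minimize

$$x_N'Q^{x_N}x_N+\sum_{k=0}^{N-1}\left(x_k'Q^xx_k+u_k'Q^uu_k\right)$$

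subject to $x_{k+1}=Ax_k+Bu_k$ and $E^xx_k+E^uu_k\le E$ for $0\le k<N$. Here $Q^x,Q^{x_N}\succeq0$ and $Q^u\succ0$. Stacking the inputs into a vector $U$ and eliminating the states gives

$$J^*(x)=\min_U\left\{J(x,U)\;\middle|\;M^UU\le M+M^xx\right\},\qquad J(x,U)=\tfrac12x'Yx+x'FU+\tfrac12U'HU. \tag{1}$$

The cost $J$ is convex in $(x,U)$, and $H\succ0$. We put $J^*(x)=+\infty$ if (1) is infeasible. Otherwise there is a unique optimizer $U^*(x)$, and $\mathcal A^*(x)$ denotes the set of all constraints that it satisfies with equality. The function $J^*$ is convex, because a convex combination of feasible pairs $(x,U)$ is feasible and $J$ is convex.

Fix a polyhedron $\mathcal X$ of states of interest, possibly $\mathbb R^n$. As in [3], we assume that the polyhedron $\mathcal X_f=\{x\in\mathcal X\mid J^*(x)<\infty\}$ is full dimensional.

**Definition 1.** The QP (1) is *nondegenerate at* $x$ if the rows of $M^U_{(\mathcal A^*(x))}$ are linearly independent. It is *nondegenerate* if this holds at every $x\in\mathcal X_f$.

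### 2.2. The explicit solution.

The following standard description [4], [6, Chapter 6] holds with or without degeneracy. It is needed to discuss point location, but not for Theorem 3.

**Proposition 1.** *The optimizer $U^*$ is continuous on $\mathcal X_f$. For each index set $\mathcal A$, the closure of $\{x\in\mathcal X_f\mid\mathcal A^*(x)=\mathcal A\}$ is a polyhedron on which $U^*$ is affine. The full dimensional polyhedra so obtained cover $\mathcal X_f$ and have disjoint interiors.*

Call these regions $\mathcal P_1,\dots,\mathcal P_{N_\mathcal P}$, and let $\mathcal A_1,\dots,\mathcal A_{N_\mathcal P}$ be their distinct index sets. On $\mathcal P_i$ we have $U^*=l_i$ and $J^*=q_i$, where

$$l_i(x)=\bar F_ix+\bar G_i,\qquad q_i(x)=J(x,l_i(x))=x'Q_ix+T_i'x+V_i,\qquad Q_i=Q_i'.$$

We regard $l_i$ and $q_i$ as functions on all of $\mathbb R^n$. An affine identity valid on $\mathcal P_j$ is valid everywhere, so the constraints in $\mathcal A_j$ hold with equality at $(x,l_j(x))$ for every $x$. In particular,

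$$\mathcal A^*(x)=\mathcal A_i\ \text{ and }\ l_j(x)=l_i(x)\quad\Longrightarrow\quad\mathcal A_j\subseteq\mathcal A_i. \tag{2}$$

## 3. Descriptor functions and differentiability.

### 3.1. Locating the state.

In this subsection $\{\mathcal P_i\}$ may be any finite family of full dimensional polyhedra with disjoint interiors whose union $\mathcal X_f$ is convex. The definitions are those of [3].

**Definition 2.** Two distinct regions are *neighbors* if their intersection has dimension $n-1$. The set $\mathcal C_i$ lists the indices of the neighbors of $\mathcal P_i$. A continuous function on $\mathcal X_f$ that is affine on each region is a *descriptor* if its pieces on any two neighbors have different linear parts. It may be scalar or vector valued.

Let $f$ be a scalar descriptor with pieces $f_i$. Choose $\xi_i\in\operatorname{int}\mathcal P_i$, and for $j\in\mathcal C_i$ put

$$d_{ij}=f_i-f_j,\qquad S_{ij}=\operatorname{sign}d_{ij}(\xi_i).$$

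**Theorem 1.** *Each $S_{ij}$ is nonzero and independent of the choice of $\xi_i$. For $x\in\mathcal X_f$,*

$$x\in\mathcal P_i\iff S_{ij}d_{ij}(x)\ge0\quad\forall j\in\mathcal C_i. \tag{3}$$

*For $x\in\operatorname{int}\mathcal X_f$, we have $x\in\operatorname{int}\mathcal P_i$ if and only if all these inequalities are strict.*

*Proof.* Let $j\in\mathcal C_i$. The affine function $d_{ij}$ is nonconstant and vanishes on $\mathcal P_i\cap\mathcal P_j$, so its zero set is the unique hyperplane containing this intersection. A hyperplane separating $\mathcal P_i$ from $\mathcal P_j$ must be that one. Hence $d_{ij}$ has constant nonzero sign on $\operatorname{int}\mathcal P_i$. This gives the first assertion and both forward implications.

Now let $x\in\mathcal X_f\setminus\mathcal P_i$. Then $x$ violates the inequality defining some facet $\mathcal F$ of $\mathcal P_i$. For each $y\in\mathcal F$, the segment $(y,x]$ also violates it and lies in $\mathcal X_f$, so it is covered by the other regions. These are closed and finite in number. They therefore cover $\mathcal F$, and one of them, $\mathcal P_j$, meets $\mathcal F$ in dimension $n-1$. Thus $j\in\mathcal C_i$, and the zero set of $d_{ij}$ is the hyperplane of $\mathcal F$, which strictly separates $x$ from $\xi_i$. So $S_{ij}d_{ij}(x)<0$, proving (3).

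Finally, strict inequalities at $x\in\operatorname{int}\mathcal X_f$ persist on a small ball around $x$, and this ball lies in $\mathcal P_i$ by (3). $\square$

*Remark 3.1.* The test in [3, Theorem 3] assigns the sign $+1$ to a tie and is stated to characterize $\operatorname{int}\mathcal P_i$. Theorem 1 confirms this for every $x\in\mathcal X_f$ lying on no region boundary. On boundaries it can fail. With regions $[-1,0]$ and $[0,1]$, the point $0$ passes both tests for $f(x)=|x|$ and neither test for $f(x)=-|x|$.

*Remark 3.2.* The first half of the proof follows [3]. The second half supplies the neighbor across a violated facet, whose existence is asserted there. It does not require the facet-to-facet property, which can fail [10].

A vector valued descriptor yields a scalar one by a generic projection, as in [3, Theorem 4].

**Theorem 2.** *Let $m:\mathcal X_f\to\mathbb R^s$ be a descriptor, and let $w=(1,t,\dots,t^{s-1})'$. Then $w'm$ is a descriptor for all but finitely many real $t$.*

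*Proof.* Let $D\ne0$ be the difference of the linear parts of $m$ on two neighbors. Some entry of $w'D$ is a nonzero polynomial in $t$. Exclude its roots, for each of the finitely many pairs of neighbors. $\square$

### 3.2. Descriptors from the value function.

We now prove the main result. Its last assertion is [3, Theorem 7].

**Theorem 3.** *Let (1) be feasible at $x$, and put $U=U^*(x)$ and $\mathcal A=\mathcal A^*(x)$. Suppose that some matrix $R$ satisfies*

$$M^U_{(\mathcal A)}R=M^x_{(\mathcal A)}. \tag{4}$$

*Then $J^*$ is finite near $x$ and differentiable at $x$, with gradient*

$$g=\nabla_xJ(x,U)+R'\nabla_UJ(x,U).$$

*Moreover, $\nabla J^*(y)\to g$ as $y\to x$ through points of differentiability. In particular, if the QP (1) is nondegenerate, then $J^*$ is $C^1$ on $\mathcal X_f$.*

*Proof.* Move from $(x,U)$ to $(x+h,U+Rh)$. By (4), the constraints in $\mathcal A$ remain equalities. The others remain strict for $\|h\|\le\delta$, with $\delta>0$ small. Since $J$ is quadratic, there is $c\ge0$ such that, for these $h$,

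$$J^*(x+h)\le J(x+h,U+Rh)\le J^*(x)+g'h+c\|h\|^2.$$

So the convex function $\rho(h)=J^*(x+h)-J^*(x)-g'h$ is at most $c\|h\|^2$. Convexity gives $\rho(h)+\rho(-h)\ge2\rho(0)=0$, and therefore

$$|\rho(h)|\le c\|h\|^2\qquad\text{for }\|h\|\le\delta. \tag{5}$$

Hence $J^*$ is differentiable at $x$ with gradient $g$.

If $\rho$ is differentiable at $h$ and $0<\|h\|\le\delta/2$, take $e$ of length $\|h\|$ pointing along $\nabla\rho(h)$. By convexity and (5),

$$\|\nabla\rho(h)\|\,\|h\|=\nabla\rho(h)'e\le\rho(h+e)-\rho(h)\le5c\|h\|^2.$$

That is, $\|\nabla J^*(x+h)-g\|\le5c\|h\|$.

Finally, a matrix with independent rows is surjective, so nondegeneracy makes (4) solvable at every $x\in\mathcal X_f$. $\square$

*Remark 3.3.* Condition (4) is weaker than nondegeneracy. For example, with input constraints alone we have $M^x=0$, and $R=0$ works however dependent the active constraints are. Some condition is necessary: minimizing $u^2$ subject to $u\ge1+x$ and $u\ge1-x$ gives the value $(1+|x|)^2$.

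Theorem 3 shows that nondegeneracy must fail on the boundary of the set where $J^*$ is finite. It is therefore useful to impose the hypothesis only at interior points.

**Corollary 1.** *Suppose that (4) is solvable at every $x\in\operatorname{int}\mathcal X_f$, for instance because (1) is nondegenerate there. Then*

$$m(x)=\nabla q_i(x)=2Q_ix+T_i,\qquad x\in\mathcal P_i, \tag{6}$$

*is well defined and continuous on $\mathcal X_f$. Thus $J^*$ is $C^1$ up to the boundary of $\mathcal X_f$.*

*Proof.* By Theorem 3, $\nabla J^*$ is continuous on $\operatorname{int}\mathcal X_f$. It equals $\nabla q_i$ on $\operatorname{int}\mathcal P_i$, and hence on $\mathcal P_i\cap\operatorname{int}\mathcal X_f$. Subdividing segments according to the regions shows that it is Lipschitz on the convex set $\operatorname{int}\mathcal X_f$, with constant $\max_i\|2Q_i\|$. It therefore extends continuously to $\mathcal X_f$, and the extension equals $\nabla q_i$ on $\mathcal P_i$. $\square$

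**Theorem 4.** *Under the hypothesis of Corollary 1, the gradient (6) is a descriptor if and only if $q_i\ne q_j$ for every pair of neighbors. This condition holds if, for every such pair, one of $\mathcal A_i,\mathcal A_j$ contains the other.*

*Proof.* At a common point of two neighbors, $q_i$ and $q_j$ have the same value and, by Corollary 1, the same gradient. So $Q_i=Q_j$ if and only if $q_i=q_j$, which proves the first assertion.

Suppose that $\mathcal A_i\subsetneq\mathcal A_j$ and $q_i=q_j$, and choose $x\in\mathcal X_f$ with $\mathcal A^*(x)=\mathcal A_i$. Both $l_i(x)$ and $l_j(x)$ satisfy the constraints in $\mathcal A_i$ with equality. Hence $(1-t)l_i(x)+tl_j(x)$ is feasible at $x$ for small $t>0$. Its cost is at most $(1-t)q_i(x)+tq_j(x)=J^*(x)$. Uniqueness of the optimizer gives $l_j(x)=l_i(x)$, and (2) gives $\mathcal A_j\subseteq\mathcal A_i$, a contradiction. $\square$

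### 3.3. Descriptors from the optimizer.

The second construction needs neither nondegeneracy nor nesting. The result and its argument are those of [3, Lemma 2], included for completeness.

**Theorem 5.** *The optimizer $U^*$ of (1) is a descriptor.*

*Proof.* If $\bar F_i=\bar F_j$ for two neighbors, continuity at a common point gives $l_i=l_j$. Applying (2) in both directions gives $\mathcal A_i=\mathcal A_j$, a contradiction. $\square$

Theorems 5, 2, and 1 together show that the sign test (3), applied to a suitable $f=w'U^*$, locates every state of $\mathcal X_f$.

## 4. Example.

Consider a scalar system with two opposing one-sided actuators,

$$x_1=x_0+a-b,\qquad a\ge0,\quad b\ge0.$$

Take $U=(a,b)'$, $N=1$, $Q^x=0$, $Q^u=I$, $Q^{x_N}=1$, and $\mathcal X=\mathbb R$. Since $M^U=-I$, the QP is nondegenerate. Its cost is

$$J(x,U)=(x+a-b)^2+a^2+b^2=\tfrac12x^2+2\left(a-b+\tfrac12x\right)^2+2ab.$$

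The last two terms are nonnegative and can be made to vanish together. Thus $J^*(x)=x^2/2$, with the solution in Table 1.

**Table 1.** *Explicit solution of the example.*

| Region | Optimizer $(a,b)$ | Active constraint in the interior | Value |
|---|---|---|---|
| $\mathcal P_1=(-\infty,0]$ | $(-x/2,\ 0)$ | $b\ge0$ | $x^2/2$ |
| $\mathcal P_2=[0,\infty)$ | $(0,\ x/2)$ | $a\ge0$ | $x^2/2$ |

The two regions share a full facet and carry different control laws. Their active sets are not nested, and $\nabla J^*(x)=x$ has the same linear part on both. Adjoining decoupled, stable, unweighted states gives the same example in any dimension.

It is known that adjacent active sets need not differ by a single index [1, 10]. The example shows that, even under Definition 1, nesting and the descriptor property can both fail. Consequently Theorem 5(2), Lemma 1, and Theorem 8 of [3] do not hold as printed, and the proof of [3, Theorem 7], which uses nesting, does not cover this problem.

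Theorem 3 above applies with $R=0$. Point location also remains possible through the optimizer, since $a+b=|x|/2$ is a scalar descriptor.

## 5. Conclusion.

For the strictly convex QP (1), nondegeneracy is needed in the differentiability theorem only to solve the linear system (4). Convexity then gives the gradient and its continuity. The point location method of [3] is valid on the whole convex feasible set when ties are treated as in (3). The optimizer always provides a descriptor. In the nondegenerate case, the gradient provides one exactly when neighboring quadratic pieces differ, which nested active sets guarantee.
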